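\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Bauer--Posch Problem after the End of Recruitment in Markovian and Semi-Markovian Illness-Death Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the interim analysis of a survival trial takes place after the last patient has entered, the main design change still available is a longer follow-up. If this decision draws on progression data, the classical adaptive log-rank tests of overall survival (OS) can exceed their level, as Bauer and Posch observed. The established remedies either ignore the additional deaths or raise the critical value of the planned test.

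We study whether this dilemma can be avoided. For general illness-death models we determine the sharp asymptotic power envelope of all tests that retain the planned log-rank test and keep their level under every adaptation rule. In Markovian models the envelope typically lies strictly above the planned power. We construct tests that exhaust the level, need no prespecified rule and come arbitrarily close to the envelope.

In the standard semi-Markovian models the dilemma cannot be avoided. Suppose that post-progression survival is log-normal, log-logistic, Gompertz or non-exponential Weibull, and that the planned test exhausts the level. Then no valid procedure gains power from the additional follow-up against any contiguous alternative, even if the post-progression distribution is known.
\end{abstract}

\noindent{\bf KEY WORDS:} Adaptive design; Completeness; Illness-death model; Log-rank test; Power envelope; Semi-Markov model

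\section{Introduction}

Confirmatory adaptive designs permit a trial to be modified at an interim analysis by a rule that need not be stated in advance. They rest on the combination of stage-wise $p$-values (Bauer and K\"ohne, 1994; Brannath et al., 2002) or on preservation of the conditional error (M\"uller and Sch\"afer, 2001). Sch\"afer and M\"uller (2001) and Wassmer (2006) carried these ideas over to the log-rank test. Bauer and Posch (2004) noted a gap. The progression status of the survivors predicts their later deaths, so the second-stage increment of the OS statistic is not independent of what the investigators have seen.

Two general remedies are established. Patient-wise separation (Jenkins et al., 2011; Irle and Sch\"afer, 2012) evaluates the patients recruited before the interim analysis at a time fixed in advance. If recruitment is already complete, it ignores every death gained by an extension. Magirr et al.\ (2016) use those deaths, but guard against investigators who can foresee them perfectly. This costs power even when the design is left unchanged.

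A third approach models the course of the disease. Danzer et al.\ (2023) test equality of the joint law of OS and progression-free survival (PFS) in Markov models. Rejection of that hypothesis does not establish an effect on OS. Schmidt and Danzer (2025), whose work is our starting point, address the marginal OS hypothesis in Markovian illness-death models. Their aim is to control and exhaust the level while using all event times. Their OS test, however, requires a prespecified adaptation rule, which depends on two summary statistics and enters the critical value. They regard the Markov property as mathematically dispensable and propose an extension to semi-Markov models. The gain from progression data in designs without adaptation has been quantified by Mukhin et al.\ (2026).

We consider trials whose recruitment has ended before the interim analysis. Here the problem appears in its pure form, because all further information comes from patients whose histories are already partly known. We ask:
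\begin{itemize}
\item[(i)] How much power can any valid test gain from an extension of follow-up?
\item[(ii)] Is a gain possible in semi-Markovian models?
\item[(iii)] Can the largest possible gain be realized in Markovian models?
\end{itemize}
The answers show that, for unspecified rules, the Markov property is more than a convenience. It confines the predictable part of future mortality to finitely many directions, which can be projected out. In the standard semi-Markovian models, every nontrivial function of the remaining lifetime is partly predictable.

Our tools have several precedents. Timmesfeld et al.\ (2007) and Gutjahr et al.\ (2011) preserve conditional errors that depend on nuisance parameters. Chen and Andrews (2023) study optimal conditional inference in batched experiments. Power bounds by projection on nuisance scores are classical (Choi et al., 1996), and our Laplace transform argument is adapted from the theory of mean-periodic functions (Kahane, 1959).

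Chapter \ref{sec:not} fixes the notation. Chapters \ref{sec:env}, \ref{sec:semi} and \ref{sec:markov} answer questions (i), (ii) and (iii). Chapter \ref{sec:marker} shows that the worst-case correction becomes necessary in finite samples once the interim data are unrestricted. A discussion follows in Chapter \ref{sec:disc}. The proofs are in the Appendices.

\section{General Aspects and Notation}\label{sec:not}

Each of $n$ independent and identically distributed patients is randomized to a group $X\in\{E,C\}$ with probabilities $\pi_E,\pi_C>0$. Put $\epsilon_E=1/\pi_E$ and $\epsilon_C=-1/\pi_C$. The patient starts in state $0$, may progress (state $1$) at in-study time $T^1$, and dies (state $2$) at $T^2$. The calendar time $R$ of entry has support $[0,a]$, where $a\ge0$. The dropout time $T^d$ has a bounded hazard, possibly zero. The entry time, the dropout time and the pair (group, disease course) are mutually independent.

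The interim analysis is at calendar time $t_1>a$, so every patient has been enrolled for at least
\[
s_0\coloneqq t_1-a>0 .
\]
The final analysis is at a time chosen from a finite set $\mathcal T$. Its smallest element $t_2>t_1$ is the planned end, and its largest is $\tau$. Let $O(t)$ consist of a patient's group, entry time and history observed by calendar time $t$. Let $\F_t$ be generated by $O_1(t),\dots,O_n(t)$.

The transition intensities in group $x$ are $\alpha^x_{01}(s)$, $\alpha^x_{02}(s)$ and $\alpha^x_{12}(u,s)$, where $u$ is the time of progression. We assume that $\alpha^x_{01}$ and $\alpha^x_{02}$ are bounded above and away from zero on $[0,\tau]$, and that
\[
\sup_{u\le\tau}\int_u^\tau\alpha^x_{12}(u,s)\,ds<\infty,\qquad \sup_{s\le\tau}\int_0^s\alpha^x_{12}(u,s)\,du<\infty .
\]
A law is \emph{Markovian} if, in both groups, $\alpha^x_{12}$ depends on $s$ only and is bounded above and away from zero. A group is \emph{semi-Markovian} if $\alpha^x_{12}$ depends on $s-u$ only. We write $M_{jl}$ for the compensated counting process of the transition $j\to l$, stopped at dropout. Norms and inner products of functions of one patient are those of $L^2(P)$, for the law $P$ fixed below. The letter $K$ denotes a generic constant.

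\section{The Power of Adaptive Tests of Hypotheses on OS}\label{sec:env}

\subsection{The Null Hypothesis}

With $S^x(s)=\mathbb P(T^2>s\mid X=x)$, we test
\[
H_0:\ S^E(s)=S^C(s)\quad\text{for all } s\in[0,\tau].
\]
The treatment may affect progression under $H_0$. Fix a null law $P$, with common survival function $S=e^{-\Lambda}$.

A \emph{direction} is a collection $g=(g^x_{01}(s),g^x_{02}(s),g^x_{12}(u,s))_{x=E,C}$ of bounded measurable functions. The model is described by a linear space $\G$ of directions that contains all those with $g_{12}=0$. For example, $g_{12}$ may be unrestricted, a function of $s$ (\emph{Markov directions}), a function of $s-u$, or zero. The last case means that post-progression survival is known.

A \emph{contiguous sequence with direction} $g\in\G$ consists of laws with intensities $\alpha^x_{jl}(1+n^{-1/2}g^x_{n,jl})$, where $g_n\in\G$ converges uniformly to $g$. If all these laws satisfy $H_0$, we speak of a \emph{null sequence} and a \emph{null direction}. Let $\Delta_g$ be the limit of $\sqrt n(S^E-S^C)$ along the sequence. The scores before and after the interim analysis are
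\[
\ell^\circ_g\coloneqq\sum_{jl}\int_0^{t_1-R}g^X_{jl}\,dM_{jl},\qquad
\ell_{g,t}\coloneqq\sum_{jl}\int_{t_1-R}^{t-R}g^X_{jl}\,dM_{jl}.
\]

\subsection{Adaptive Tests of $H_0$}

An \emph{adaptive test} is a family of $\F_t$-measurable decision functions $\varphi_{n,t}\in[0,1]$, $t\in\mathcal T$. A \emph{rule} is any sequence of $\F_{t_1}$-measurable choices $\hat t=\hat t_n\in\mathcal T$. The test is \emph{valid at} $P$ if
\[
\limsup_n\E_{P_n}\varphi_{n,\hat t}\le\alpha
\]
for every rule and every null sequence $P_n$. It is \emph{exact at} $P$ if these rejection probabilities always tend to $\alpha$. Validity is implied by control of the level, in finite samples or uniformly in the limit, over all rules and all null laws of the model.

The standardized log-rank statistic at time $t_2$, signed in favour of $E$, satisfies
\[
Z_n=n^{-1/2}\sum_i z(O_i)+o_P(1),\qquad z\propto-\epsilon_X\int_0^{t_2-R}(dN^{OS}-Y^{OS}d\Lambda),\qquad\|z\|=1 .
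\]
Here $N^{OS}$ counts an observed death and $Y^{OS}$ is the at-risk indicator. Put $q_\alpha=\Phi^{-1}(1-\alpha)$. An adaptive test \emph{extends the log-rank test} if $\varphi_{n,t_2}=I(Z_n>q_\alpha)$.

\subsection{The Power Envelope}

Let $\mathcal H_t$ be the space of square-integrable functions of $O(t)$ with conditional mean zero given $O(t_1)$. Let $\Pi_t$ be the orthogonal projection on
\[
\mathcal K_t\coloneqq\{y\in\mathcal H_t:\ \ip{y}{\ell_{g,t}}=0\text{ for all null directions } g\}.
\]
For $h\in\G$ set $\Gamma_{t_2}(h)\coloneqq0$ and, for $t>t_2$,
\begin{equation}\label{eq:gamma}
\Gamma_t(h)\coloneqq\|\Pi_tz\|\,\|\Pi_t\ell_{h,t}\|-\ip{\Pi_tz}{\Pi_t\ell_{h,t}}\ \ge0 .
\end{equation}
This is the largest amount by which an extension to time $t$ can raise the drift of the planned statistic.

\begin{theorem}\label{thm:env}
Let $Q_n$ be a contiguous sequence with direction $h$.
\begin{enumerate}[label=(\alph*)]
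\item Every extension of the log-rank test that is valid at $P$ satisfies, for every rule,
\[
\E_{Q_n}\varphi_{n,\hat t}\le Q_n\big(Z_n+\Gamma_{\hat t}(h)>q_\alpha\big)+o(1).
\]
\item There is an extension, depending on $P$ and $h$, that is exact at $P$ and attains this bound for all rules simultaneously.
\end{enumerate}
\end{theorem}

\section{Adaptive Testing of Hypotheses on OS in Semi-Markovian Models}\label{sec:semi}

\subsection{Complete Laws}

Extend $\xi\in L^2(s_0,\tau)$ by zero outside $(s_0,\tau)$. Call $\xi$ \emph{unpredictable in group} $x$ if, in that group, the conditional mean of $\xi(T^2)$ given the disease course up to $s_0$ is almost surely constant on $\{T^2>s_0\}$. Call $P$ \emph{complete} if only $\xi=0$ is unpredictable in both groups.

In the next theorem the planned test is arbitrary.

\begin{theorem}\label{thm:nogain}
Let $P$ be complete, and let $Q_n$ be a contiguous sequence with any direction $h\in\G$.
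\begin{enumerate}[label=(\alph*)]
\item Let an adaptive test be valid at $P$, with $\E_{P_n}\varphi_{n,t_2}\to\alpha$ along every null sequence. Then, for every rule,
\[
\limsup_n\big(\E_{Q_n}\varphi_{n,\hat t}-\E_{Q_n}\varphi_{n,t_2}\big)\le0 .
\]
If only $\liminf\E_{P_n}\varphi_{n,t_2}\ge\alpha-\varepsilon$ is assumed, the bound $0$ is replaced by a number $\omega_h(\varepsilon)$. It depends on neither the test nor the rule, and it tends to $0$ with $\varepsilon$.
\item Let $p_n$ be an $\F_\tau$-measurable $p$-value and $v\in(0,1)$. If $P_n(p_n\le v\mid\F_{t_1})\le v+o_P(1)$ along every null sequence, then $Q_n(p_n\le v\mid\F_{t_1})\le v+o_P(1)$.
\end{enumerate}
\end{theorem}

By (a), discarding all deaths after the planned end is optimal. By (b), every second-stage $p$-value that is conditionally valid given the interim data has trivial local power.

Completeness is also necessary for (b) when $a=0$ and there is no dropout. Suppose that $\xi\ne0$ is unpredictable in both groups. By $H_0$ its two constants have a common value $m$. Then $y=\epsilon_X(\xi(T^2)-m)I(T^2>s_0)$ lies in $\mathcal H_\tau$, and
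\[
\ip{y}{\ell_{h,\tau}}=-\int\xi\,d\Delta_h-m\Delta_h(s_0).
\]
This vanishes for null directions but not for all $h$. By Lemma \ref{lem:clt} below, $n^{-1/2}\sum_iy(O_i)/\|y\|$ yields a counterexample to (b).

\subsection{Completeness of the Standard Models}

An entire function has \emph{exponential type} if it is bounded by $Ke^{K|\zeta|}$.

\begin{theorem}\label{thm:semi}
Let at least one group be semi-Markovian, with a post-progression survival time whose density $k$ is real-analytic on $(0,\infty)$. Suppose that $\hat k(\zeta)=\int_0^\infty e^{-\zeta v}k(v)\,dv$ is not a quotient of two entire functions of exponential type. Then $P$ is complete, for all $0<s_0<\tau$. The condition on $\hat k$ holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\int e^{bv}k(v)\,dv=\infty$ for all $b>0$, as for the log-normal and log-logistic laws and Weibull laws with shape below one;
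\item $\int e^{bv}k(v)\,dv<\infty$ for all $b>0$, as for Gompertz laws with increasing hazard and Weibull laws with shape above one;
\item $k$ is a gamma density with non-integer shape.
\end{enumerate}
\end{theorem}

The mechanism is as follows. No patient is observed on $[0,s_0]$ after the interim analysis. A change of the intensities on that interval therefore leaves the conditional law of all later data untouched, although it changes the later OS curve. Under completeness it can offset any treatment effect, to any accuracy. Given the interim data, every contiguous alternative then looks like a null sequence.

\section{Adaptive Testing of Hypotheses on OS in Markovian Models}\label{sec:markov}

\subsection{Specific Notation}

Let $P$ be Markovian and fix $t\in\mathcal T$ with $t>t_2$. A patient's \emph{window} is the in-study interval $(t_1-R,t-R]$. Let $p^x=(p_0^x,p_1^x)$ be the state occupation probabilities. Let $S_j^x(\sigma,u)$ be the probability of being alive at $u$ given state $j$ at $\sigma$, with $S_2^x=0$. We use three kinds of contrasts.

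\emph{Survival contrasts.} Choose a grid $s_0<\sigma=u_1<\dots<u_m<t$. Let $\hat S^x_j(\sigma,u)$ be the Aalen--Johansen estimator computed from the windows alone, that is, with left truncation at the interim analysis. Obtain $\hat p^x(\sigma)$ from the Kaplan--Meier estimators of PFS and OS at calendar time $t$. Put
\[
\hat S^x(u)=\sum_{j=0,1}\hat p^x_j(\sigma)\hat S^x_j(\sigma,u).
\]
Let $\hat B$ be the $m\times3$ matrix whose columns are the values on the grid of
\[
\tfrac12(\hat S^E+\hat S^C),\qquad \hat S_1^E(\sigma,\cdot)-\hat S_0^E(\sigma,\cdot),\qquad \hat S_1^C(\sigma,\cdot)-\hat S_0^C(\sigma,\cdot).
\]
Let $\hat U$ project on the orthogonal complement of those left singular vectors of $\hat B$ whose singular values exceed $n^{-1/4}$. The contrast is the vector $\sqrt n\,\hat U(\hat S^E-\hat S^C)$.

\emph{Entry contrasts.} Choose an interval $[\sigma,\sigma']$. An open interval of entry times is \emph{admissible} if it meets $[0,a]$ and its closure lies in $(t_1-\sigma,t-\sigma')$. For one group and one transition, take $\sqrt n$ times the difference between the Nelson--Aalen increments over $[\sigma,\sigma']$ in two admissible entry cohorts.

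\emph{Dropout contrasts.} For one group and one admissible cohort, take $\sqrt n$ times the difference between the Nelson--Aalen increments over $[\sigma,\sigma']$ for dropout from state $0$ and from state $1$.

The survival contrasts carry the treatment effect. The other two kinds identify noise in $Z_n$ that can be exchanged for signal.

\subsection{The Test Statistic}

Stack a finite, prespecified list of contrasts into a vector $V$. Let $\hat\Sigma$ and $\hat\kappa$ estimate $\operatorname{Cov}(V)$ and $\operatorname{Cov}(V,Z_n)$ by the sample covariances of the plug-in influence values in Appendix \ref{app:markov}.

Choose a target effect $\Delta(u)=S(u)\int_0^uw\,d\Lambda$, with $w$ of bounded variation. Proportional hazards correspond to $w=1$. Let $\hat\Delta$ be the plug-in estimate from the pooled data at time $t$. Let $\hat\mu$ have the blocks $\hat U\hat\Delta$ for survival contrasts and zeros elsewhere. Let $\hat\Sigma^+$ be the pseudo-inverse of $\hat\Sigma$ after eigenvalues below $n^{-1/4}$ have been set to zero. Define
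\begin{equation}\label{eq:stat}
Z_{n,t}\coloneqq Z_n-\hat\kappa^\top\hat\Sigma^+V+\Big(\frac{\hat\kappa^\top\hat\Sigma^+\hat\kappa}{\hat\mu^\top\hat\Sigma^+\hat\mu}\Big)^{1/2}\hat\mu^\top\hat\Sigma^+V .
\end{equation}
Set $Z_{n,t}\coloneqq Z_n$ if $t=t_2$, if $|\hat\mu|\le n^{-1/4}$, or if the denominator vanishes. Formula \eqref{eq:stat} removes the part of $Z_n$ explained by $V$ and inserts the most informative combination of $V$ with the same variance.

\subsection{A Two-Stage Adaptive Test of $H_0$}

At the interim analysis, choose $\hat t$ from all data in $\F_{t_1}$ in any way. At time $\hat t$, reject $H_0$ if $Z_{n,\hat t}>q_\alpha$. The procedure requires knowledge of neither $P$ nor the rule.

\begin{theorem}\label{thm:markov}
Let $P$ be any Markovian null law, and let $\G$ contain the Markov directions.
\begin{enumerate}[label=(\alph*)]
\item For any finite lists of contrasts, the test extends the log-rank test and is exact at $P$.
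\item If $Q_n$ has direction $h$ with $\Delta_h=\theta\Delta$ and $\theta>0$, the power under every rule is
\[
Q_n(Z_n+\Gamma^V_{\hat t}>q_\alpha)+o(1)
\]
with constants $\Gamma_t^V\ge0$. As the lists increase to all contrasts with rational times and endpoints, $\Gamma^V_t\to\Gamma_t(h)$.
\item Let $a>0$, $t>t_2$ and $h\in\G$. Then $\Gamma_t(h)>0$ unless the restriction of $\Delta_h$ to $(s_0,t)$ lies in the span of the curves $S_j^x(s_0,\cdot)$. This span has dimension at most three.
\end{enumerate}
\end{theorem}

Since $\G$ may contain all directions, the level is also kept under contiguous violations of the Markov property. This is related to the robustness of the Aalen--Johansen estimator found by Datta and Satten (2001).

As an example, let $a=0$ with no dropout, and let $(\alpha_{01},\alpha_{02},\alpha_{12})=(0.8,0.2,2)$ in both groups. Let $t_1$, $t_2$ and $t$ be the times at which PFS equals $0.7$, $0.4$ and $0.1$. Consider a proportional hazards alternative against which the planned test has power $50\%$ at $\alpha=0.025$. If follow-up is extended to $t$, the asymptotic results are as follows (Appendix \ref{app:markov}).
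\begin{center}
\begin{tabular}{lcc}
Test & Relative drift & Power\\\hline
Patient-wise separation & 1.000 & 50\%\\
Envelope approached by \eqref{eq:stat} & 1.375 & 77\%\\
Inverse normal log-rank test (not valid for all rules) & 1.398 & 78\%\\
Log-rank test planned for time $t$ from the outset & 1.425 & 80\%
\end{tabular}
\end{center}

\section{Adaptive Testing with Unrestricted Interim Data}\label{sec:marker}

Suppose now that there is no dropout and that the data also contain a continuous baseline marker $W$. It is uniform on $[0,1]$ and independent of $X$, and nothing is assumed about its prognostic value. Entry remains independent of everything else. The following result holds for each $n$.

\begin{theorem}\label{thm:marker}
Let $P$ be absolutely continuous with respect to the product of the law of $W$ and the law of (group, disease course). Suppose that $\E_{P'}\varphi_{n,\hat t}\le\alpha$ for every rule and every such trial law $P'$, absolutely continuous or not, that gives (group, disease course) the same law as $P$. Then
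\[
\E_P\max_{t\in\mathcal T}\varphi_{n,t}\le\alpha .
\]
\end{theorem}

The test thus keeps its level even if all analyses are carried out and the most favourable one is reported. This is the worst case of Magirr et al.\ (2016). It must be paid for even when the marker is in fact pure noise.

\section{Discussion}\label{sec:disc}

After the end of recruitment, three aims compete: free use of progression data, exhaustion of the level by the planned test, and a gain in power from additional deaths. They are compatible in Markovian illness-death models. They are incompatible at every complete law, and hence in the standard semi-Markovian models. There one must prespecify or restrict the rule, give up part of the level, or recruit new patients.

Theorems \ref{thm:env}, \ref{thm:nogain} and \ref{thm:markov} concern contiguous sequences, one interim analysis and final analyses at calendar dates. Theorem \ref{thm:nogain} shows that a gain has a positive price in level, but not that the price is large. It may well be small near a Markovian law, and the rate of $\omega_h$ is not determined here. The small-sample behaviour of \eqref{eq:stat}, including the choice of contrasts and thresholds, has not been studied.

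\appendix
\section*{Appendices}

\section{Technical details about the illness-death model}

\subsection{The Null Directions}

We omit the group index where possible. Put
\[
f_j=p_0\alpha_{0j},\qquad G(u,s)=\exp\Big(-\int_u^s\alpha_{12}(u,v)\,dv\Big),\qquad k(u,s)=\alpha_{12}(u,s)G(u,s).
\]
Then $p_0(s)=1-\int_0^s(f_1+f_2)$, and the OS density is
\begin{equation}\label{eq:f}
f(s)=f_2(s)+\int_0^sf_1(u)k(u,s)\,du .
\end{equation}
Bounded derivatives $\eta_j$ of $f_j$ correspond one-to-one to bounded pairs $(g_{01},g_{02})$ through
\begin{equation}\label{eq:eta}
g_{0j}(s)=\frac{\eta_j(s)}{f_j(s)}+\frac1{p_0(s)}\int_0^s(\eta_1+\eta_2),\qquad j=1,2 .
\end{equation}
The derivative of $f$ in direction $g$ is
\[
\dot f(s)=\eta_2(s)+\int_0^s\Big\{\eta_1(u)+f_1(u)\Big[g_{12}(u,s)-\int_u^s(\alpha_{12}g_{12})(u,v)\,dv\Big]\Big\}k(u,s)\,du .
\]
Put $D_g=\dot f^E-\dot f^C$, so that $\Delta_g(s)=-\int_0^sD_g$. The function $D_g$ is bounded and linear in $g$. On $[0,s]$ it depends only on $g$ up to in-study time $s$.

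For bounded $d$, let $J(d)$ be the direction with $\eta_2^E=d$ and with all other $\eta_j^x$ and all $g^x_{12}$ zero. By \eqref{eq:eta},
\begin{equation}\label{eq:J}
D_{J(d)}=d,\qquad\|J(d)\|_{L^2(0,\tau)}\le K\|d\|_{L^2(0,\tau)} .
\end{equation}

\begin{lemma}\label{lem:null}
A direction $g\in\G$ is null if and only if $D_g=0$ almost everywhere.
\end{lemma}
\begin{proof}
Necessity follows by differentiation. Conversely, let $D_g=0$. Under the intensities $\alpha_{jl}(1+n^{-1/2}g_{jl})$, the two OS densities differ by $O(1/n)$, uniformly outside a null set. Subtract this difference from $f_2^E$, keeping $f_1^E$ and $\alpha_{12}^E$. By \eqref{eq:f}, $H_0$ now holds exactly. As $p_0$ and $f_2$ are bounded away from zero, $\alpha^E_{01}$ and $\alpha^E_{02}$ change by factors $1+O(1/n)$. The direction is therefore still $g$.
\end{proof}

\subsection{Imitation of an Alternative by a Null Direction}

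\begin{lemma}\label{lem:mimic}
If $P$ is complete, then for every $h\in\G$ and $\delta>0$ there is a null direction $g$ with $\|\ell_{h-g,\tau}\|\le\delta$.
\end{lemma}
\begin{proof}
Let $k_0(s)$ be the density of death at $s>s_0$ given state $0$ at $s_0$. For $u<s_0<s$ put
\[
\psi_u(s)=k(u,s)-G(u,s_0)k_0(s).
\]
Since $f_1$ and $G$ are positive, $\xi$ is unpredictable in group $x$ exactly when $\int\xi\psi^x_u=0$ for almost all $u\in(0,s_0)$. By completeness and Fubini's theorem, the functions
\begin{equation}\label{eq:range}
\int_0^{s_0}\big(\eta_1^E(u)\psi^E_u-\eta_1^C(u)\psi^C_u\big)\,du,\qquad\eta_1^E,\eta_1^C\text{ bounded},
\end{equation}
have trivial orthogonal complement. They are thus dense in $L^2(s_0,\tau)$.

Given $\eta_1$ on $[0,s_0]$, put $\eta_2(s)=-\int_0^s\eta_1(u)k(u,s)\,du$ there. In each group define $g''$ by \eqref{eq:eta} on $[0,s_0]$ and by zero afterwards, with $g''_{12}=0$. Then $\dot f=0$ on $[0,s_0]$, and
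\[
\dot p_0(s_0)=-\int_0^{s_0}(\eta_1+\eta_2)=-\int_0^{s_0}\eta_1(u)G(u,s_0)\,du .
\]
For $s>s_0$ we have $f(s)=\int_0^{s_0}f_1(u)k(u,s)\,du+p_0(s_0)k_0(s)$, and $g''$ changes neither $k$ nor $k_0$. Hence $D_{g''}$ equals \eqref{eq:range} on $(s_0,\tau)$.

Let $g'$ equal $J(D_h)$ on $[0,s_0]$ and zero afterwards. Then $d\coloneqq D_h-D_{g'}-D_{g''}$ is bounded and vanishes on $[0,s_0]$. By density, $g''$ can be chosen to make $d$ arbitrarily small in $L^2$. The direction $g=h-g'-g''-J(d)$ lies in $\G$ and is null by Lemma \ref{lem:null}. Because $t_1-R\ge s_0$, the directions $g'$ and $g''$ have zero score after the interim analysis. Therefore
\[
\|\ell_{h-g,\tau}\|=\|\ell_{J(d),\tau}\|\le K\|d\|_{L^2(0,\tau)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:semi}}

Let $\xi$ be unpredictable in the semi-Markovian group, with constant $m$. Put $L=\tau-s_0$, $\tilde\xi(v)=\xi(s_0+v)$ and $G(y)=\int_y^\infty k$. With $y=s_0-u$, unpredictability reads
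\begin{equation}\label{eq:conv}
\int_0^L\tilde\xi(v)k(y+v)\,dv=mG(y)
\end{equation}
for almost all $y\in(0,s_0)$. The density $k$ extends holomorphically to a neighbourhood of each compact subset of $(0,\infty)$. Both sides of \eqref{eq:conv} are therefore real-analytic in $y>0$, and the identity holds for all $y>0$.

Define
\[
F_1(\zeta)=\int_0^L\tilde\xi(v)e^{\zeta v}\,dv,\qquad F_2(\zeta)=\int_0^L\tilde\xi(v)\int_0^ve^{\zeta(v-y)}k(y)\,dy\,dv .
\]
Both are entire and bounded by $Ke^{L|\zeta|}$. For $\operatorname{Re}\zeta>0$, the Laplace transform of \eqref{eq:conv} is $F_1\hat k-F_2=m(1-\hat k)/\zeta$, that is,
\[
(\zeta F_1+m)\,\hat k=\zeta F_2+m .
\]
The assumption on $\hat k$ forces $\zeta F_1+m\equiv0$. Evaluation at $0$ gives $m=0$. Then $F_1\equiv0$, so $\xi=0$ and $P$ is complete.

It remains to check the three cases. Suppose that $\hat k$ is a quotient of entire functions of exponential type. In particular, it extends meromorphically to $\mathbb C$.

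In case (i), $|\hat k|\le1$ on the right half-plane, so the extension is holomorphic at $0$. But $0$ is the abscissa of convergence, and this is a singular point of the Laplace transform of a nonnegative function (Widder, 1941, Chapter II, Theorem 5b).

In case (ii), $\hat k$ is entire. An entire quotient of entire functions of exponential type has exponential type, by Lindel\"of's theorem (Koosis, 1988, Chapter III). Thus $\int e^{bv}k(v)\,dv\le Ke^{Kb}$ for all $b>0$, which forces $k=0$ beyond $K$. This is impossible for an analytic density.

In case (iii), $\hat k(\zeta)=(1+\zeta/b)^{-r}$ with $r$ not an integer. A meromorphic function cannot grow at a non-integer order at $-b$. \qed

\section{Distributional properties of the tests}

Let $P_n$ have direction $g$. By the likelihood formula for counting processes (Andersen et al., 1993, Section II.7) and a Taylor expansion, its log-likelihood ratio to $P$ on $\F_{t_1}$ is
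\[
n^{-1/2}\sum_i\ell_g^\circ(O_i)-\tfrac12\|\ell^\circ_g\|^2+o_P(1).
\]
Likewise, the conditional log-likelihood ratio on $\F_t$ given $\F_{t_1}$ is
\begin{equation}\label{eq:lan}
n^{-1/2}\sum_i\ell_{g,t}(O_i)-\tfrac12\|\ell_{g,t}\|^2+o_P(1).
\end{equation}
All our sequences are thus mutually contiguous, and $o_P(1)$ has the same meaning under each. The bounded function $z$ has mean zero under every null law, since OS and censoring then have the same law in both groups. Hence $Z_n$ is asymptotically standard normal along null sequences.

We use Le Cam's third lemma and the asymptotic Neyman--Pearson lemma (van der Vaart, 1998, Chapters 6 and 15). The latter states that, if a log-likelihood ratio tends to $N(-d^2/2,d^2)$ under the null, tests of size $v_n$ have power at most $\Phi(\Phi^{-1}(v_n)+d)+o(1)$.

\begin{lemma}\label{lem:clt}
Let $P_n$ and $Q_n$ have directions $g$ and $h$.
\begin{enumerate}[label=(\roman*)]
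\item For $y\in\mathcal H_t$, the $P_n$-conditional law of $n^{-1/2}\sum_iy(O_i)+o_P(1)$ given $\F_{t_1}$ converges weakly, in probability, to $N(\ip{y}{\ell_{g,t}},\|y\|^2)$.
\item For $\F_t$-measurable $\varphi_n\in[0,1]$,
\[
\E_{Q_n}[\varphi_n\mid\F_{t_1}]\le\Phi\big(\Phi^{-1}(\E_{P_n}[\varphi_n\mid\F_{t_1}])+\|\ell_{h-g,t}\|\big)+o_P(1).
\]
In particular, the two conditional expectations differ by at most $\|\ell_{h-g,t}\|/2+o_P(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $P$ and given $\F_{t_1}$, the vectors $(y,\ell_{g,t})(O_i)$ are independent and centred. Their average conditional covariance converges by the law of large numbers. The conditional Lindeberg sums tend to zero in mean. By Markov's inequality, an $o_P(1)$ term is also conditionally negligible, in probability.

Every subsequence thus has a further subsequence along which these statements hold for almost every realization of the interim data. For each such realization, the central limit theorem, \eqref{eq:lan} and the third lemma give (i).

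By (i) and \eqref{eq:lan}, the conditional log-likelihood ratio of $Q_n$ to $P_n$ tends under $P_n$ to $N(-d^2/2,d^2)$ with $d=\|\ell_{h-g,t}\|$. The Neyman--Pearson lemma along such subsequences gives the inequality in (ii). The last claim follows by symmetry and $\Phi'\le1/2$.
\end{proof}

For a sequence with direction $g$, write $A^g_t$ for the conditional expectation of $\varphi_{n,t}$ given $\F_{t_1}$.

\begin{lemma}\label{lem:ce}
Let the test be valid, and let $P_n$ be a null sequence with direction $g$ and $\liminf\E_{P_n}\varphi_{n,t_2}\ge\alpha-\varepsilon$. Then $\chi_n\coloneqq\max_t(A^g_t-A^g_{t_2})\in[0,1]$ satisfies $\limsup\E_{P_n}\chi_n\le\varepsilon$.
\end{lemma}
\begin{proof}
The rule that maximizes $A^g_t$ has rejection probability $\E_{P_n}\varphi_{n,t_2}+\E_{P_n}\chi_n$.
\end{proof}

Put $z_1=\E[z\mid O(t_1)]$, $z_2=z-z_1$ and $\nu=\|z_2\|$. We have $\nu>0$, since $z$ is not determined at $t_1$ for a patient still observed in state $0$. For a constant $\gamma$, Lemma \ref{lem:clt}(i) gives
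\begin{equation}\label{eq:cp}
Q_n(Z_n+\gamma>q_\alpha\mid\F_{t_1})=\Phi\Big(\frac{n^{-1/2}\sum_iz_1(O_i)+\ip{z_2}{\ell_{h,t}}+\gamma-q_\alpha}{\nu}\Big)+o_P(1).
\end{equation}
The inner product is the same for all $t\ge t_2$, because the score is a martingale in $t$.

\begin{lemma}\label{lem:swap}
Let $\mathcal S$ be a closed subspace of $\mathcal K_t$. Let $c$ and $e$ be the projections of $z_2$ and $\ell_{h,t}$ on $\mathcal S$. Put $d=\|c\|e/\|e\|-c$, or $d=0$ if $e=0$, and let
\[
Z_n'=Z_n+n^{-1/2}\sum_id(O_i)+o_P(1).
\]
Up to $o_P(1)$, the conditional probability of $\{Z'_n>q_\alpha\}$ given $\F_{t_1}$ equals that of $\{Z_n>q_\alpha\}$ along null sequences. In direction $h$ it equals that of $\{Z_n+\|c\|\|e\|-\ip ce>q_\alpha\}$.
\end{lemma}
\begin{proof}
Since $z_2-c\perp\mathcal S$, we have $\|z_2+d\|=\nu$. Also $\ip{d}{\ell_{g,t}}=0$ for null $g$, and $\ip{d}{\ell_{h,t}}=\|c\|\|e\|-\ip ce$. Apply Lemma \ref{lem:clt}(i) to $z_2+d$ and compare with \eqref{eq:cp}.
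\end{proof}

\subsection{Proof of Theorem \ref{thm:env}}

Fix $t>t_2$ and a null direction $g$, and put $y=\ell_{h-g,t}$. Lemma \ref{lem:ce} with $\varepsilon=0$ gives $A_t^g\le A_{t_2}^g+o_P(1)$. The map $v\mapsto\Phi(\Phi^{-1}(v)+\|y\|)$ is increasing and uniformly continuous on $[0,1]$. Lemma \ref{lem:clt}(ii), together with \eqref{eq:cp} for both $g$ and $h$, therefore yields
\begin{equation}\label{eq:bound}
A^h_t\le Q_n\big(Z_n+\nu\|y\|-\ip{z_2}{y}>q_\alpha\mid\F_{t_1}\big)+o_P(1).
\end{equation}

Let $c=\Pi_tz=\Pi_tz_2$ and $e=\Pi_t\ell_{h,t}$. The null directions form a linear space by Lemma \ref{lem:null}, so their scores are dense in $\mathcal H_t\ominus\mathcal K_t$. Hence $y$ can approximate $y_b=e+b(z_2-c)$ for any real $b$.

If $c\ne0$, take $b=\|e\|/\|c\|$. Then $\|y_b\|=b\nu$, and
\[
\nu\|y_b\|-\ip{z_2}{y_b}=b\nu^2-\ip ce-b(\nu^2-\|c\|^2)=\Gamma_t(h).
\]
If $c=0$, the left side equals $\nu(\|e\|^2+b^2\nu^2)^{1/2}-b\nu^2$. This tends to $0=\Gamma_t(h)$ as $b\to\infty$.

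So \eqref{eq:bound} holds with the shift $\Gamma_t(h)$, and this is trivially true for $t=t_2$. Multiplying by $I(\hat t=t)$, summing over $t$ and taking expectations proves (a). Part (b) follows in the same way from Lemma \ref{lem:swap} with $\mathcal S=\mathcal K_t$. \qed

\subsection{Proof of Theorem \ref{thm:nogain}}

Let $g$ be null. Since $\|\ell_{h-g,t}\|\le\|\ell_{h-g,\tau}\|$, Lemma \ref{lem:clt}(ii) gives
\[
\E_{Q_n}(\varphi_{n,\hat t}-\varphi_{n,t_2})\le\E_{Q_n}\chi_n+\|\ell_{h-g,\tau}\|+o(1).
\]
By Lemma \ref{lem:ce}, $\chi_n$ is a test based on the interim data with asymptotic size at most $\varepsilon$. The Neyman--Pearson lemma bounds its power. The limit superior of the left side is thus at most
\[
\omega_h(\varepsilon)\coloneqq\inf_{g\text{ null}}\Big\{\Phi\big(\Phi^{-1}(\varepsilon)+\|\ell^\circ_{h-g}\|\big)+\|\ell_{h-g,\tau}\|\Big\}.
\]
Lemma \ref{lem:mimic} shows that $\omega_h(0)=0$ and that $\omega_h(\varepsilon)\to0$ as $\varepsilon\to0$. This proves (a). For (b), apply Lemma \ref{lem:clt}(ii) to $I(p_n\le v)$ with $g$ from Lemma \ref{lem:mimic}, and let $\delta\to0$. \qed

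\subsection{Proof of Theorem \ref{thm:markov}}\label{app:markov}

\subsubsection{Asymptotic distribution of the contrasts}

Let $I_t(s)$ be the indicator of the window, and put
\[
r(s)=P(t_1-s<R\le t-s)\,P(T^d\ge s).
\]
The functions $r$ and $p_j^x$ are bounded away from zero on compact subsets of $(s_0,t)$. On such sets the usual linear expansions of the Nelson--Aalen and Aalen--Johansen estimators apply (Andersen et al., 1993, Sections IV.1 and IV.4).

Let $B$ be the limit of $\hat B$, and let $U$ project on the orthogonal complement of its column space. In both groups,
\[
S(u)=S(\sigma)S_0^x(\sigma,u)+p_1^x(\sigma)\big[S_1^x(\sigma,u)-S_0^x(\sigma,u)\big].
\]
The column space of $B$ is therefore the span of the four curves $S_j^x(\sigma,\cdot)$ on the grid. As $\hat B-B=O_P(n^{-1/2})$, the threshold recovers the rank of $B$ with probability tending to one, and $\hat U\to U$ in probability.

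We have $\hat S^E-\hat S^C=O_P(n^{-1/2})$, and $U$ annihilates the first-order contribution of $\hat p^x(\sigma)-p^x(\sigma)$. By Duhamel's formula, the survival contrast has the influence function $U(v_u)_u$, where $u$ runs through the grid and
\begin{equation}\label{eq:v}
v_u=\epsilon_X\sum_{jl}\int_\sigma^u\big[S_l^X(s,u)-S_j^X(s,u)\big]\frac{I_t(s)}{r(s)}\,dM_{jl}(s).
\end{equation}

The bracket in \eqref{eq:v} is the integrand in the martingale representation of $I(T^2>u)$. Hence, for any direction $g$, Markov or not, $\ip{v_u}{\ell_{g,t}}$ is the derivative of $S^E(u)-S^C(u)$ in the direction $g\,I(s>\sigma)$. The remaining direction $g\,I(s\le\sigma)$ acts on these curves only through $p^E(\sigma)$ and $p^C(\sigma)$, so $U$ annihilates its contribution. Consequently
\begin{equation}\label{eq:drift}
\ip{U(v_u)_u}{\ell_{g,t}}=U\Delta_g .
\end{equation}

Let $M_{jd}$ be the martingale for dropout from state $j$. The Nelson--Aalen increment for $j\to l$, including $l=d$, in group $x$ and entry cohort $\mathcal R$ has the influence function
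\begin{equation}\label{eq:na}
\frac{I(X=x,\,R\in\mathcal R)}{\pi_xP(R\in\mathcal R)}\int_\sigma^{\sigma'}\frac{dM_{jl}(s)}{p_j^x(s)P(T^d\ge s)} .
\end{equation}
Its inner product with $\ell_{g,t}$ does not depend on the admissible cohort, and it is zero for $l=d$. Entry and dropout contrasts are thus orthogonal to every score. All these influence functions are martingale integrals over the window. With \eqref{eq:drift}, it follows that they lie in $\mathcal K_t$.

\subsubsection{Level and power}

Let $v$ be the influence function of $V$, and put $\Sigma=\E vv^\top$ and $\kappa=\E vz$. The plug-in values of $v$ and $z$ use the Nelson--Aalen, product-limit and empirical estimators from the data at time $t$. The integrands in $z$, \eqref{eq:v} and \eqref{eq:na} have uniformly bounded variation. All ingredients are estimated uniformly at rate $n^{-1/2}$ on the intervals concerned; for $\Lambda$ on $[0,t_2]$ this uses $t>t_2$. Integration by parts shows that the plug-in errors are $O_P(n^{-1/2})$, uniformly over patients.

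Hence $\hat\Sigma$, $\hat\kappa$ and $\hat\mu$ are $\sqrt n$-consistent, and $\hat\Sigma^+\to\Sigma^+$ in probability. Directions $h$ with $\Delta_h=\theta\Delta$ exist by \eqref{eq:J}. For any of them, \eqref{eq:drift} shows that the limit $\mu$ of $\hat\mu$ satisfies $\theta\mu=\ip{v}{\ell_{h,t}}$.

The projections of $z_2$ and $\ell_{h,t}$ on the span of $v$ are $c_V=\kappa^\top\Sigma^+v$ and $e_V=\theta\mu^\top\Sigma^+v$. Here $e_V=0$ exactly when $\mu=0$. So \eqref{eq:stat} is the statistic of Lemma \ref{lem:swap} for this span. This proves (a), and the power formula in (b) with
\[
\Gamma^V_t=\|c_V\|\,\|e_V\|-\ip{c_V}{e_V}.
\]

\subsubsection{Convergence to the envelope}

Let $\mathcal M$ be the closed space of square-integrable variables of the form
\[
\sum_{jl\in\{01,02,12,0d,1d\}}\int b^X_{jl}(s,R)\,I_t(s)\,dM_{jl}(s)
\]
with deterministic functions $b^x_{jl}$. We need three of its subspaces:
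\begin{itemize}
\item $\mathcal V$, the closed span of the influence functions of all rational contrasts;
\item $\mathcal N$, the closure of the scores $\ell_{g,t}$ of null Markov directions;
\item $\mathcal D$, the elements with $b_{0d}=b_{1d}$ and all other integrands zero.
\end{itemize}

\begin{lemma}\label{lem:dense}
$\mathcal M=\mathcal V\oplus\mathcal N\oplus\mathcal D$.
\end{lemma}
\begin{proof}
The three spaces are mutually orthogonal by \eqref{eq:drift} and \eqref{eq:na}. Let $y\in\mathcal M$ be orthogonal to $\mathcal V$ and $\mathcal D$. We show that $y\in\mathcal N$.

\textsc{First step.} Use orthogonality to the entry contrasts, and differentiate in the endpoints of $[\sigma,\sigma']$. For each disease transition and almost every $s$, the average of $b^x_{jl}(s,R)$ is then the same over all rational cohorts with closure in $(t_1-s,t-s)$. So $b^x_{jl}(s,R)=g^x_{jl}(s)$ almost everywhere on the window. The dropout contrasts similarly give $b_{0d}=b_{1d}$, and $y\perp\mathcal D$ removes these terms. Thus $y=\ell_{g,t}$ for a possibly unbounded Markov $g$ with $\int_{s_0}^t|g|^2r<\infty$.

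\textsc{Second step.} Let $\mathbf A^x$ be the $2\times2$ block of the intensity matrix for the states $0$ and $1$. Let $\mathbf A^x[g]$ be the same matrix with $\alpha_{jl}$ replaced by $\alpha_{jl}g_{jl}$. Consider the linearized forward equations for row vectors,
\begin{equation}\label{eq:ode}
(d^x)'=d^x\mathbf A^x+p^x\mathbf A^x[g],\qquad x=E,C .
\end{equation}
Their solutions on $(s_0,t)$ form a four-dimensional affine space. With $\mathbf 1=(1,1)^\top$, variation of constants gives
\[
\big(d^E(u)-d^C(u)\big)\mathbf 1=\sum_{j=0,1}\big[d_j^E(\sigma)S_j^E(\sigma,u)-d_j^C(\sigma)S_j^C(\sigma,u)\big]+\ip{v_u}{y}.
\]
Orthogonality to the survival contrasts says that, for each finite rational grid, some solution makes the left side vanish on that grid. A decreasing sequence of nonempty finite-dimensional affine spaces has nonempty intersection. By continuity, one solution therefore has $d^E\mathbf 1=d^C\mathbf 1$ throughout $(s_0,t)$.

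\textsc{Third step.} We control this solution at the endpoints. Near $s_0$, we have $r(s)=P(R>t_1-s)P(T^d\ge s)$, which is within constant factors of a nondecreasing function. Fix $s_*$ in this range. For $\sigma<s_*$, Gronwall's and the Cauchy--Schwarz inequality give
\[
|d(\sigma)|\le K\Big(1+\int_\sigma^{s_*}|g|\Big)\le K\,r(\sigma)^{-1/2},\qquad\text{so}\qquad|d(\sigma)|^2\int_{s_0}^\sigma r\le K(\sigma-s_0).
\]
Near $t$, the function $r$ is nonincreasing, and in the same way $|d(\sigma')|^2\int_{\sigma'}^tr\le K(t-\sigma')$.

\textsc{Fourth step.} Let $\tilde d(s)$ equal $(s/\sigma)d(\sigma)$ on $[0,\sigma]$, $d(s)$ on $[\sigma,\sigma']$ and $d(\sigma')$ on $[\sigma',\tau]$. Put $\tilde g=g$ on $[\sigma,\sigma']$. Elsewhere put $\tilde g_{12}=0$, and choose $\tilde g_{01},\tilde g_{02}$ so that $(\tilde d,\tilde g)$ solves \eqref{eq:ode}. This is possible because there
\[
p\mathbf A[\tilde g]=p_0\,(-\alpha_{01}\tilde g_{01}-\alpha_{02}\tilde g_{02},\ \alpha_{01}\tilde g_{01}).
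\]
It gives $|\tilde g|\le K|d(\sigma)|$ before $\sigma$ and $|\tilde g|\le K|d(\sigma')|$ after $\sigma'$. By the third step, $\ell_{\tilde g,t}\to y$ as $\sigma\downarrow s_0$ and $\sigma'\uparrow t$.

Since $\tilde d(0)=0$, the function $\tilde d^x$ is the derivative of $p^x$ in direction $\tilde g$. As $\tilde d^E\mathbf 1=\tilde d^C\mathbf 1$, we have $D_{\tilde g}=0$. Here the map $g\mapsto D_g$ has been extended by continuity to Markov directions in $L^2(0,\tau)$. Let $g^{(i)}$ be bounded truncations of $\tilde g$. The null directions $g^{(i)}-J(D_{g^{(i)}})$ converge to $\tilde g$ in $L^2(0,\tau)$. Hence $\ell_{\tilde g,t}\in\mathcal N$, and so $y\in\mathcal N$.
\end{proof}

Given $(X,R)$, the observed process is Markov and $z$ is an additive functional of it. Let $m_j(s)$ be the expected increment of $z$ after $s$, given $X$, $R$ and observation in state $j$ at $s$. The jumps of the martingale that closes at $z$ depend only on $(X,R,s)$ and the transition. Thus $z_2\in\mathcal M$.

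The dropout integrands of $z_2$ are $b_{jd}=-m_j$. They satisfy $p_0m_0+p_1m_1=0$, since log-rank increments are centred when one conditions only on being at risk. Hence $z_2\perp\mathcal D$.

Now $\mathcal V\subset\mathcal K_t$ and $\mathcal N\perp\mathcal K_t$, so Lemma \ref{lem:dense} gives $\Pi_tz\in\mathcal V$. For any $h\in\G$, the direction $h-J(D_h)$ is null and $J(D_h)$ is Markov. Therefore
\[
\Pi_t\ell_{h,t}=\Pi_t\ell_{J(D_h),t}\in\mathcal V .
\]
It follows that $c_V\to\Pi_tz$ and $e_V\to\Pi_t\ell_{h,t}$ as the lists increase. This completes (b).

\subsubsection{Positivity of the gain}

Let $a>0$. The integrand $b_{02}$ of $z_2$ vanishes for $R>t_2-s$. As $R\uparrow t_2-s$, it tends to a nonzero multiple of $\epsilon_X$, because $m_0(s)\to0$. For $s\in(t_2-a,t_2)$, entry times just on either side of $t_2-s$ have positive probability, and $s$ lies in their windows. So $b_{02}$ depends on $R$.

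By the first step of Lemma \ref{lem:dense}, some entry contrast is not orthogonal to $z_2$, and hence not orthogonal to $\Pi_tz$. It is, however, orthogonal to $\Pi_t\ell_{h,t}$. The Cauchy--Schwarz inequality in \eqref{eq:gamma} is therefore strict unless $\Pi_t\ell_{h,t}=0$.

In that case \eqref{eq:drift} gives $U\Delta_h=0$ on every grid. Transition matrices are invertible, so the curves $S_j^x(\sigma,\cdot)$ and $S_j^x(s_0,\cdot)$ have the same span on $[\sigma,t)$. The intersection argument of the second step places $\Delta_h$ in the latter span on all of $(s_0,t)$. The four curves satisfy one linear relation by $H_0$. This proves (c). \qed

\subsubsection{The example}

For $a=0$ without dropout, only survival contrasts occur. Each has an influence function of the form $\epsilon_X\sum_ub_uI(T^2>u)$, with conditional mean zero at $t_1$. Such a function can be written as
\[
\epsilon_X\int_{t_1}^t\tilde w\,(dN^{OS}-Y^{OS}d\Lambda)\quad\text{with}\quad\int_{t_1}^t\tilde w\beta f=0,\qquad\beta(s)=\frac{S_1(t_1,s)\,[\alpha_{12}-\Lambda'(s)]}{f(s)} .
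\]
Conversely, all these variables lie in $\mathcal K_t$. So the projections in \eqref{eq:gamma} are proportional to the residuals of $I_{(t_1,t_2]}$ and $I_{(t_1,t]}$ after regression on $\beta$ in $L^2((t_1,t],f)$.

With $y=e^{-s}$ we have $S=1.8y-0.8y^2$, and $\beta$ may be rescaled to $y/[(1.8-0.8y)(1.8-1.6y)]$. The death probabilities at $t_1$, $t_2$ and $t$ are $0.132$, $0.408$ and $0.828$. Elementary integration gives
\[
\int_{t_1}^{t_2}\beta f=0.12262,\qquad\int_{t_1}^t\beta f=0.17029,\qquad\int_{t_1}^t\beta^2f=0.06851 .
\]
The residuals have squared norms $0.0565$ and $0.2728$ and inner product $-0.0288$. The relative drift of the envelope is thus $1+0.153/0.408$. The last two rows of the table are $(0.132+\sqrt{0.276\cdot0.696})/0.408$ and $\sqrt{0.828/0.408}$.

\subsection{Proof of Theorem \ref{thm:marker}}

We hide the disease course in the fine digits of the marker, in the spirit of Shah and Peters (2020). Write $W=(N+Y)/m$ with $N\in\{0,\dots,m-1\}$ and $Y\in[0,1)$. Let $\Xi(x,i,\cdot)$ map the uniform law to the $P$-law of the course given $X=x$ and $N=i$. For $\vartheta\in[0,1)^m$, let $P_\vartheta$ be the law under which the course is
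\[
\Xi\big(X,\,N,\,(Y+\vartheta_N)\bmod1\big).
\]
The law of (group, course) is the same as under $P$. Under $P_\vartheta$ the interim data determine all later data, so some rule selects a maximizer of $\varphi_{n,t}$. Hence $\E_{P_\vartheta}\max_t\varphi_{n,t}\le\alpha$.

Now draw $\vartheta$ uniformly. With probability at least $1-n^2/m$, the patients have distinct values of $N$. Their shifted variables are then independent and uniform, given all groups and markers. The mixture is therefore within $n^2/m$, in total variation, of an i.i.d.\ sample from the law $P^{(m)}$ obtained by averaging the density of $P$ over each marker cell. Along dyadic $m$, martingale convergence gives $P^{(m)}\to P$ in total variation. Letting $m\to\infty$ with $n$ fixed proves the claim. \qed

\section*{References}
\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Andersen, P.\,K., Borgan, \O., Gill, R.\,D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
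\item Bauer, P. and K\"ohne, K. (1994). Evaluation of experiments with adaptive interim analyses. \emph{Biometrics} 50, 1029--1041.
\item Bauer, P. and Posch, M. (2004). Letter to the editor. \emph{Statistics in Medicine} 23, 1333--1334.
\item Brannath, W., Posch, M. and Bauer, P. (2002). Recursive combination tests. \emph{J. Amer. Statist. Assoc.} 97, 236--244.
\item Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
\item Choi, S., Hall, W.\,J. and Schick, A. (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Annals of Statistics} 24, 841--861.
\item Danzer, M.\,F., Faldum, A., Simon, T., Hero, B. and Schmidt, R. (2023). Confirmatory adaptive group sequential designs for clinical trials with multiple time-to-event outcomes in Markov models. arXiv:2306.16056.
\item Datta, S. and Satten, G.\,A. (2001). Validity of the Aalen--Johansen estimators of stage occupation probabilities and Nelson--Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statistics \& Probability Letters} 55, 403--411.
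\item Gutjahr, G., Brannath, W. and Bauer, P. (2011). An approach to the conditional error rate principle with nuisance parameters. \emph{Biometrics} 67, 1039--1046.
\item Irle, S. and Sch\"afer, H. (2012). Interim design modifications in time-to-event studies. \emph{J. Amer. Statist. Assoc.} 107, 341--348.
\item Jenkins, M., Stone, A. and Jennison, C. (2011). An adaptive seamless phase II/III design for oncology trials with subpopulation selection using correlated survival endpoints. \emph{Pharmaceutical Statistics} 10, 347--356.
\item Kahane, J.-P. (1959). \emph{Lectures on Mean Periodic Functions}. Tata Institute.
\item Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.
\item Magirr, D., Jaki, T., Koenig, F. and Posch, M. (2016). Sample size reassessment and hypothesis testing in adaptive survival trials. \emph{PLoS ONE} 11, e0146465. Preprint arXiv:1405.1569.
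\item Mukhin, Y., Oprea, T., Anderer, A., Yu, C.\,L. and Bradic, J. (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.
\item M\"uller, H.-H. and Sch\"afer, H. (2001). Adaptive group sequential designs for clinical trials. \emph{Biometrics} 57, 886--891.
\item Sch\"afer, H. and M\"uller, H.-H. (2001). Modification of the sample size and the schedule of interim analyses in survival trials based on data inspections. \emph{Statistics in Medicine} 20, 3741--3751.
\item Schmidt, R. and Danzer, M.\,F. (2025). Confirmatory adaptive hypothesis tests in Markovian illness-death models. arXiv:2509.02315.
\item Shah, R.\,D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.
\item Timmesfeld, N., Sch\"afer, H. and M\"uller, H.-H. (2007). Increasing the sample size during clinical trials with $t$-distributed test statistics without inflating the type I error rate. \emph{Statistics in Medicine} 26, 2449--2464.
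\item van der Vaart, A.\,W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wassmer, G. (2006). Planning and analyzing adaptive group sequential survival trials. \emph{Biometrical Journal} 48, 714--729.
\item Widder, D.\,V. (1941). \emph{The Laplace Transform}. Princeton University Press.
\end{description}

\end{document}
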